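# How Much Does the Random Walk Help in MAX-k-SAT?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirsch proved that a short random walk from a random assignment finds a $(1-\epsilon)$-approximate solution of MAX-$k$-SAT with probability at least $2^{-N}e^{sN}$. Here $N$ is the number of variables, and the *savings* $s$ is of order $\epsilon/k$. It was later noticed that the initial assignment alone beats this bound. We determine what the walk really contributes in the worst case, for fixed $k\ge2$ and $\epsilon\to0$.

On arbitrary formulas in $k$-CNF, the walk improves on the savings $(1+o(1))\,\epsilon\ln(1/\epsilon)$ of blind guessing only by a factor asymptotically between $1+1/k$ and $1+4/k$. If every clause has exactly $k$ literals and no variable occurs more than a constant times as often as the average, the same walk has savings $\Theta((\epsilon\ln(1/\epsilon))^{2/3})$. Both statements hold for every walk length from $N-1$ to $e^{o(N)}$.

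We then give a modified walk with savings $\Theta((\epsilon\ln(1/\epsilon))^{1/2})$ on arbitrary formulas in $k$-CNF. For general $k$, this is a polynomial improvement on the best bound we know for a polynomial-time trial. It is optimal among algorithms that learn the signs of literals only from $O(N)$ randomly sampled clauses.

## 1 Introduction

Hirsch [8] approximates MAX-$k$-SAT by repeating a simple trial, adapted from Schöning's $k$-SAT algorithm [15]. The trial guesses an assignment and then keeps flipping a random variable of a random unsatisfied clause. His analysis credits the gain over exhaustive search to the walk. Buhrman et al. [4] have since obtained a better bound by counting good guesses and ignoring the walk. So it is unclear whether the walk does anything in the worst case. We determine how much it does, and how much any procedure with the same kind of access to the formula can do.

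**Basic definitions.** A formula $F$ is a multiset of $K\ge1$ nonempty clauses over $N$ variables, and no clause repeats a variable. It is in *$k$-CNF* if its clauses have at most $k$ literals, and in *E$k$-CNF* if they have exactly $k$. The *degree* of a variable is the number of clauses containing it. A formula is *$R$-balanced* if no degree exceeds $R$ times the average degree.

Let $m$ be the largest number of clauses that can be satisfied together, so $m\ge K/2$. An assignment is *admissible* if it satisfies at least $(1-\epsilon)m$ clauses. A *trial* is a randomized procedure that lists at most $e^{o(N)}$ assignments. It *succeeds* if one of them is admissible. Its *savings* on a class of formulas is

$$\operatorname{sav}(\epsilon)=\liminf_{N\to\infty}\ \frac1N\ln\Big(2^N\inf_F\Pr[\text{the trial succeeds on }F]\Big),$$

where $F$ ranges over the formulas of the class with $N$ variables. Repeating a polynomial-time trial gives an algorithm with running time $c^{N+o(N)}\operatorname{poly}(|F|)$, where $c=2e^{-\operatorname{sav}(\epsilon)}$.

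We write $L=\ln(1/\epsilon)$ and $h(p)=-p\ln p-(1-p)\ln(1-p)$. For fixed $c>0$ we have $h(c\epsilon)\sim c\,\epsilon L$ as $\epsilon\to0$. For $p\le1/2$, a Hamming ball of radius $pN$ has at most $e^{h(p)N}$ points.

**Known Bounds for a Single Trial.** Hirsch's bound is $\operatorname{sav}(\epsilon)=\Omega(\epsilon/k)$. Liu [10] refined the analysis by playing the walk off against the initial guess; his bounds are still linear in $\epsilon$. So are those of Escoffier, Paschos and Tourniaire [7], obtained by other methods. Buhrman et al. [4] proved that guessing has savings at least $\frac12h(\epsilon/(2k))$. For general fixed $k$, this order $\epsilon L$ is the best we know of for a polynomial-time trial. The small success probability of the walk on *random* formulas was studied by methods of statistical physics in [3,16].

**Algorithms of Other Kinds.** Alman, Chan and Williams [1] obtain the base $2-\Omega(\epsilon^{1/3}/L^{2/3})$ in exponential space. Recent preprints go much further. One solves MAX-$k$-SAT exactly with a base below 2 [2]. Two others refute the Exponential Time Hypothesis [5,12]. Their consequence for sparse MAX-$k$-SAT [11, Prop. 3.11], combined with clause sampling [17], gives $(1-\epsilon)$-approximation in time $2^{o(N)}\operatorname{poly}(|F|)$ for fixed $k$ and $\epsilon$.

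We do not improve these running times. Those algorithms are algebraic, and their bounds do not address the success probability of a polynomial-time trial. That measure was studied by Paturi and Pudlák [13], and has been taken up again as a measure of hardness since the refutations [18].

**Our Results.** The table gives the worst-case savings for fixed $k\ge2$ and $R\ge1$ as $\epsilon\to0$. Each row consists of a guarantee and a family of hard formulas of polynomial size.

| Trial | Formulas | Savings | Reference |
|---|---|---|---|
| Guessing | $k$-CNF | $h(\epsilon)\sim\epsilon L$ | Remark 3 |
| Hirsch's walk | $k$-CNF | between $(1+\frac1k-o(1))h(\epsilon)$ and $(1+\frac4k+o(1))h(\epsilon)$ | Theorem 6 |
| Hirsch's walk | E$k$-CNF | $\Theta(\epsilon L)$ | Theorem 8 |
| Hirsch's walk | $R$-balanced E$k$-CNF | $\Theta((\epsilon L)^{2/3})$ | Theorem 1 |
| Walk with resets | $k$-CNF | $\Theta((\epsilon L)^{1/2})$ | Theorems 9, 10 |

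The upper bound in the last row applies to every trial that sees the signs of literals only in $O(N)$ sampled clauses.

Earlier analyses of the walk follow its distance to an optimal assignment. We run it backwards from that assignment instead. The reversed walk falsifies a random clause that has exactly one true literal, and the success probability is an expected product of local growth factors along its path. This is a discrete Feynman–Kac formula. The case distinction between a good walk and a good guess follows the pattern of [10], and the counting of good guesses refines [4].

**Organization of the Paper.** Section 2 proves the bound with exponent $2/3$. Section 3 shows that both of its hypotheses are needed, and then gives the walk with resets and proves its optimality. Section 4 lists open questions.

## 2 Main Result

**Algorithm 1** (one trial of Hirsch's algorithm)

**Input:** A formula $F$ in $k$-CNF.

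**Output:** Assignments $X_0,\dots,X_T$.

**Method:**

1. Choose $X_0$ uniformly.
2. For $j=0,\dots,T-1$, choose uniformly a clause that $X_j$ does not satisfy. Flip a uniformly chosen variable of this clause to obtain $X_{j+1}$. If there is no such clause, put $X_{j+1}=X_j$.

Throughout, $T=T(N)$ is any function with $N-1\le T\le e^{o(N)}$. Hirsch uses $N-1$ and $3N$.

**Theorem 1** *Fix $k\ge2$ and $R\ge1$. As $\epsilon\to0$, the savings of Algorithm 1 on $R$-balanced formulas in E$k$-CNF is $\Theta((\epsilon\ln(1/\epsilon))^{2/3})$.*

Let $U(x)$ be the number of clauses that the assignment $x$ does not satisfy. Fix an optimal assignment $S$ and put $D(x)=U(x)-U(S)\ge0$. Thus $x$ is admissible exactly when $D(x)\le\epsilon m$.

Write $x^i$ for $x$ with variable $i$ flipped. A clause is *critical on $i$* if its only true literal belongs to $i$. Let $\operatorname{br}_i(x)$ count the clauses critical on $i$, and let $\operatorname{mk}_i(x)$ count the unsatisfied clauses containing $i$. Then $\operatorname{br}_i(x)=\operatorname{mk}_i(x^i)$, and

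$$\Delta_i(x):=U(x^i)-U(x)=\operatorname{br}_i(x)-\operatorname{mk}_i(x).$$

If $Y$ arises from $x$ by flipping each variable $i$ independently with probability $p_i$, then

$$\mathbb E\,U(Y)-U(x)\le\sum_ip_i\Delta_i(x)+\sum_{C\in F}\ \sum_{\{i,j\}\subseteq C}p_ip_j.\tag{1}$$

This holds clause by clause. For an unsatisfied clause it is Bonferroni's inequality. A clause critical on $i$ becomes unsatisfied with probability at most $p_i$. A clause with true literals on both $i$ and $j$ does so with probability at most $p_ip_j$.

For a set $J$ of variables, let $S_{J,p}$ arise from $S$ by flipping each variable of $J$ independently with probability $p$. Put $a_J=\sum_{i\in J}\Delta_i(S)$. By (1),

$$\mathbb E\,D(S_{J,p})\le p\,a_J+k^2p^2m.\tag{2}$$

**Lemma 2** *Let $0<p\le1/2$ and $0<\gamma<1$. If $\mathbb E\,D(S_{J,p})\le(1-\gamma)\epsilon m$, then at least $\frac\gamma2\exp(|J|h(p)-\sqrt{2N/\gamma})$ assignments are admissible.*

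**PROOF.** Let $Y=S_{J,p}$ have distribution $\nu$. By Markov's inequality, $Y$ is admissible with probability at least $\gamma$. The quantity $-\ln\nu(Y)$ has mean $|J|h(p)$ and variance $|J|p(1-p)\ln^2\frac{1-p}p\le N$. By Chebyshev's inequality, the admissible $y$ with $\nu(y)\le\exp(-|J|h(p)+\sqrt{2N/\gamma})$ have total mass at least $\gamma/2$. □

**Remark 3** *For $\epsilon\le1/2$ and every $k$, guessing has savings exactly $h(\epsilon)$.* A clause satisfied by $S$ fails in $S_{J,p}$ with probability at most $p$. So Lemma 2 applies to all variables with $p=(1-\gamma)\epsilon$, for any $\gamma$. The formula $x_1\wedge\dots\wedge x_N$ gives the upper bound.

**Lemma 4** *Let $F$ be in $k$-CNF, and let the variables of $J$ have degree at most $d$. Let $b(x)$ be the sum of $1/|C|$ over the clauses $C$ that are critical at $x$ on a variable of $J$. Suppose that $\beta=b(S)-U(S)>0$, and put $t=\lfloor\beta/(4d)\rfloor$. Then $t\le N/4$ and*

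$$\Pr[X_t=S]\ge2^{-N}\big(1+\beta/(2K)\big)^t.$$

**PROOF.** The bound on $t$ follows from $\beta\le Nd$. Let $B_r$ be the set of assignments obtained from $S$ by flipping at most $r$ variables of $J$. On $B_t$ we have $b\ge b(S)-td$ and $U\le U(S)+td\le K$.

We show by induction on $j\le t$ that $\Pr[X_j=y]\ge2^{-N}(1+\beta/(2K))^j$ for all $y\in B_{t-j}$. This is clear for $j=0$. Let $y\in B_{t-j-1}$. Each clause $C$ critical at $y$ on some $i\in J$ contributes $1/(|C|\,U(y^i))$ to the probability of moving from $y^i\in B_{t-j}$ to $y$. These contributions sum to at least

$$\frac{b(S)-td}{U(S)+td}=1+\frac{\beta-2td}{U(S)+td}\ge1+\frac\beta{2K}.\qquad\square$$

**Lemma 5** *Let $F$ be an unsatisfiable formula in E$k$-CNF, and put $f_j(x)=2^N\Pr[X_j=x]\,U(S)/U(x)$. Then $f_0\le1$ and*

$$f_{j+1}(x)=\frac{\sum_i\operatorname{br}_i(x)f_j(x^i)}{\sum_i\operatorname{mk}_i(x)}.\tag{3}$$

*Moreover, let $\Phi\ge1$ be a function such that each $x$ satisfies either $\sup_jf_j(x)\le\Phi(x)$ or*

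$$\sum_i\operatorname{br}_i(x)\Phi(x^i)\le\Phi(x)\sum_i\operatorname{mk}_i(x).\tag{4}$$

*Then $f_j\le\Phi$ for all $j$.*

**PROOF.** The walk moves from $x^i$ to $x$ with probability $\operatorname{br}_i(x)/(kU(x^i))$, and $kU(x)=\sum_i\operatorname{mk}_i(x)$. This gives (3). The last claim follows by induction on $j$. □

**PROOF of Theorem 1, lower bound.** Put $\alpha_0=(\epsilon L)^{1/3}$. Let $J$ contain all variables, and let $d=RkK/N$. Since all clauses have length $k$, the quantity $\beta$ of Lemma 4 equals $a_J/k$.

If $a_J\ge\alpha_0K$, Lemma 4 gives $t\ge\alpha_0N/(4k^2R)-1$ steps, each with a factor of at least $1+\alpha_0/(2k)$. The savings is then $\Omega(\alpha_0^2)$.

Otherwise take $p=\epsilon/(8\alpha_0)$. Since $p^2=o(\epsilon)$, inequality (2) gives $\mathbb E\,D(S_{J,p})\le\epsilon m/2$ for small $\epsilon$. By Lemma 2, the guess $X_0$ alone has savings at least $h(p)=\Omega(\epsilon L/\alpha_0)=\Omega(\alpha_0^2)$. □

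**PROOF of Theorem 1, upper bound.** We build a formula whose good assignments lie in a narrow valley with a slope $\alpha$. The two halves of the variables move at different speeds, which pushes the reversed walk out of the valley. In $tN$ steps it gains about $\alpha tN$ in the exponent from the slope, but loses a constant times $t^2N$.

*Parameters.* We choose constants $\sigma,A,t_0,\lambda$ in this order, each depending only on $k$. Here $\sigma\le1$ and $\lambda\le1/100$ are positive rationals. Let $\alpha\in[\alpha_0,2\alpha_0]$ be rational, let $\epsilon$ be so small that $\alpha\le\lambda^2$, and let $N\ge1/\epsilon$ be even. Constants hidden in $O(\cdot)$ do not depend on $A,t_0,\lambda$ until the final paragraph.

*The formula.* Truth values are $\pm1$. Let $\xi_i=1$ for $i\le N/2$ and $\xi_i=-1$ otherwise, and put $\theta_i=\xi_i+\sigma$. For every ordered tuple $(i_1,\dots,i_k)$ of distinct variables and every $\tau\in\{\pm1\}^k$, take the clause on these variables that $\tau$ falsifies. Give it multiplicity proportional to

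$$\omega=1-\tfrac12\xi_{i_1}\tau_2+\lambda\theta_{i_1}\theta_{i_2}(\tau_1\tau_2-\tau_1-\tau_2)-\alpha\tau_1.$$

We have $1/3<\omega<2$, and the sum of $\omega$ over $\tau$ is $2^k$ for every tuple. So the formula is unsatisfiable and 1-balanced, and $\max U\le6U(S)$.

Put

$$s=\frac1N\sum_ix_i,\qquad w=\frac1N\sum_i\xi_ix_i,\qquad\mu=(s,w),\qquad g=w+\sigma s.$$

The Euclidean norm $|\mu|$ is at most 1. Averaging $\omega$ over the tuples gives

$$\frac{2^kU(x)}K=1+\lambda\big((g-\sigma)^2-\sigma^2\big)-\alpha s+O(1/N).\tag{5}$$

At the all-true assignment $s=1$ and $g=\sigma$. Comparing with this assignment, every admissible $x$ satisfies

$$|\mu(x)-(1,0)|\le2(1-s)=O(\epsilon/\alpha)=O(\alpha).\tag{6}$$

*The reversed walk.* Let $Y_0,Y_1,\dots$ be the chain that moves from $x$ to $x^i$ with probability $q_i(x)=\operatorname{br}_i(x)/\sum_l\operatorname{br}_l(x)$. Let $G(x)=\sum_i\operatorname{br}_i(x)/\sum_i\operatorname{mk}_i(x)$. Iterating (3) from $Y_0=x$ gives

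$$f_{j'+j}(x)=\mathbb E\Big[f_{j'}(Y_j)\prod_{l<j}G(Y_l)\Big].\tag{7}$$

The operation $U\mapsto\sum_i\Delta_i$ multiplies each multilinear monomial of degree $r$ by $-2r$. Applying it to the average of $\omega$ gives

$$\frac{2^k}K\sum_i\Delta_i(x)=-4\lambda g(g-\sigma)+2\alpha s+O(1/N).$$

Since $G=1+\sum_i\Delta_i/(kU)$, we obtain

$$\ln G(x)\le-\tfrac4k\lambda g(g-\sigma)+O(\lambda^2|g-\sigma|+\alpha)\le O(\lambda|\mu|+\lambda^2).\tag{8}$$

Now average $\omega$ over the tuples containing $i$. The average is $1-\frac12\xi_is+O(\lambda)$ when $i$ is in the first position, and $1+O(\lambda)$ in each other position. With $\delta=1/(2k)$, this gives $q_i=(1-\delta\xi_is+O(\lambda))/N$. Flipping $i$ changes $\mu$ by $-2x_i(1,\xi_i)/N$. Hence one step of the reversed walk changes $\mu$ in expectation by

$$\frac{V(\mu)+O(\lambda)}N,\qquad\text{where }V(s,w)=-2(s-\delta sw,\ w-\delta s^2).\tag{9}$$

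Since $\delta\le1/4$, we have $\langle\mu,V(\mu)\rangle\le-|\mu|^2$ on the unit disc.

*Step 1: the mean trajectory loses.* Let $\bar\mu=(\bar s,\bar w)$ solve $\dot{\bar\mu}=V(\bar\mu)$ with $\bar\mu(0)=(1,0)$. Then $|\bar\mu(t)|\le e^{-t}$ and $\bar s(t)\ge e^{-3t}\ge1-3t$. Fix a positive rational $\kappa\le2\delta e^{-8}$. From $\dot{\bar w}+2\bar w=2\delta\bar s^2$ we get $\bar w(t)\ge\kappa t$ on $[0,1]$.

Choose $\sigma=\kappa^2/24$. Put $\bar g=\bar w+\sigma\bar s$ and $I(t)=\int_0^t\bar g(\bar g-\sigma)$. On $[0,1]$ we have $\bar g-\sigma\ge\kappa t/2$, so

$$I(t)\ge\sigma\kappa t^2/4+\kappa^2t^3/12.$$

For $t\ge1$ the integrand is at least $-\sigma|\bar g|\ge-2\sigma e^{-t}$, so $I(t)\ge\kappa^2/12-\sigma=\sigma$. Thus there is $c=c(k)>0$ with

$$\tfrac4kI(t)\ge c\min(t^2,1)\qquad\text{for all }t\ge0.\tag{10}$$

*Step 2: a crude bound at all times.* We claim that, for a suitable $A\ge1$ and all $\lambda\le1/(3A)$,

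$$f_j(x)\le\Phi(x):=(N+1)^2\exp\big(N(A\lambda|\mu|+A^4\lambda^2)\big)\qquad\text{for all }j,x.\tag{11}$$

The distribution of $X_j$ is invariant under permutations within each half of the variables. The orbit of $x$ under these permutations has at least $2^Ne^{-N|\mu|^2}/(N+1)^2$ points. This follows from $\binom n{pn}\ge e^{nh(p)}/(n+1)$ and $\ln2-h(p)\le(1-2p)^2$. So (11) holds whenever $|\mu|\le A^2\lambda$.

Suppose that $|\mu|>A^2\lambda$, and put $Z_i=N(|\mu(x^i)|-|\mu(x)|)$. Then $|Z_i|<3$ and

$$Z_i=\big\langle\mu/|\mu|,\ N(\mu(x^i)-\mu(x))\big\rangle+O\big(1/(N|\mu|)\big).$$

By (9), $\sum_iq_iZ_i\le-|\mu|+O(\lambda)$. Using (8) and $e^z\le1+z+z^2$ for $|z|\le1$, we find $C=C(k)\ge1$ such that

$$\ln\Big(G(x)\sum_iq_i\frac{\Phi(x^i)}{\Phi(x)}\Big)\le-A\lambda|\mu|+C(\lambda|\mu|+A^2\lambda^2).$$

For $A=2C$ the right side is negative, which is (4). Lemma 5 now gives (11).

*Step 3: the bound at admissible assignments.* Fix an integer $t_0\ge1$ with $Ae^{-t_0}\le c/2$. The constants $C_1,C_2,\dots$ below may depend on $k$ and $t_0$, but not on $\lambda$. Start the reversed walk at an admissible $x$, and run it for $j=tN\le t_0N$ steps.

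Let $M$ be the largest norm, during these steps, of the martingale obtained by summing the centered increments of $\mu(Y_l)$. Each coordinate of an increment ranges over an interval of length $4/N$. Hoeffding's lemma and Doob's $L^2$ inequality, applied to the four signed coordinates, give

$$\mathbb E\,e^{zNM}\le16e^{4z^2j}\qquad(z\ge0).\tag{12}$$

The field $V$ is Lipschitz on the unit disc. As in the usual fluid-limit argument [6], (6), (9) and Gronwall's inequality give

$$|\mu(Y_l)-\bar\mu(l/N)|\le C_1(\alpha+\lambda t+M)\qquad(l\le j).\tag{13}$$

Also $|g(Y_l)-\sigma|=O(\alpha+t)$, since each step changes $g$ by $O(1/N)$. Summing the first bound of (8) and using (10) and (13), we get

$$\sum_{l<j}\ln G(Y_l)\le N\big(-c\lambda\min(t^2,1)+C_2t(\alpha+\lambda^2t+\lambda M)\big).\tag{14}$$

For times $j\le t_0N$, use (7) with $j'=0$. By (12) and (14),

$$\frac1N\ln\frac{f_j(x)}{16}\le-\frac{c\lambda t^2}{t_0^2}+C_3(\alpha t+\lambda^2t^2).$$

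If $\lambda$ is small enough, the right side is at most $-c\lambda t^2/(2t_0^2)+C_3\alpha t\le C_4\alpha^2/\lambda$.

For later times, use (7) with $j=t_0N$ and arbitrary $j'$, and bound $f_{j'}(Y_j)$ by (11) and (13). Since $\alpha\le\lambda^2$, (12) and (14) give

$$\frac1N\ln\frac{f_{j'+j}(x)}{16(N+1)^2}\le-c\lambda+A\lambda e^{-t_0}+C_5\lambda^2.$$

This is negative if $\lambda$ is small enough. Fix $\lambda$ to meet all these requirements.

We have shown that $\Pr[X_j=x]\le2^{-N}e^{O(\alpha^2)N+o(N)}$, uniformly over all times $j$ and all admissible $x$. By (6), there are at most $e^{h(O(\epsilon/\alpha))N}=e^{O(\alpha^2)N}$ admissible assignments. A union bound over them and over the $T+1$ times gives $\operatorname{sav}(\epsilon)=O(\alpha^2)$. □

## 3 Generalizations and improvements

### 3.1 Clauses of different lengths

On general formulas the walk is worth only a constant factor, and this factor tends to 1 as $k$ grows.

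**Theorem 6** *Fix $k\ge2$. As $\epsilon\to0$, the savings of Algorithm 1 on formulas in $k$-CNF satisfies*

$$\Big(1+\frac1k-o(1)\Big)h(\epsilon)\le\operatorname{sav}(\epsilon)\le\Big(1+\frac4k+o(1)\Big)h(\epsilon).$$

*The upper bound already holds on 1-balanced formulas.*

**PROOF.** Fix a rational $\gamma\in(0,1/2)$. We prove both bounds with an error $O(\gamma)$ in the constant, and then let $\gamma\to0$.

*Lower bound.* Let $J$ consist of the variables of degree at most $d=kK/(\gamma N)$, so $|J|\ge(1-\gamma)N$. Put $u=U(S)$. If $b(S)-u\ge\gamma K$, Lemma 4 gives savings at least $\frac{\gamma^2}{4k}\ln(1+\gamma/2)$, which does not depend on $\epsilon$.

Otherwise $a_J\le k\,b(S)\le ku+2k\gamma m$. All $\Delta_i(S)$ are nonnegative, so also

$$a_J\le\sum_i\operatorname{br}_i(S)-\sum_i\operatorname{mk}_i(S)\le m-u.$$

Adding $k$ times this inequality to the previous one gives $(k+1)a_J\le k(1+2\gamma)m$. Take $p=\frac{1-2\gamma}{1+2\gamma}(1+\frac1k)\epsilon$. For small $\epsilon$, (2) gives $\mathbb E\,D(S_{J,p})\le(1-\gamma)\epsilon m$. Lemma 2 gives savings at least $(1-\gamma)h(p)$.

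*Upper bound.* Put $\eta=2/k+3\gamma$. Take the following five families of clauses. In each, spread the stated total weight evenly over all choices of distinct indices:

- $x_{i_1}\vee\bar x_{i_2}\vee\dots\vee\bar x_{i_k}$, with total weight $1$;
- $x_i$, with total weight $\gamma$;
- the three families $\bar x_i$, $\ x_i\vee x_j$ and $x_i\vee\bar x_j$, with total weight $\eta$ each.

Scaling turns the weights into multiplicities; we keep the unscaled units. By symmetry the formula is 1-balanced.

For each ordered pair $(i,j)$, exactly one of the last three clauses fails. So these families contribute exactly $\eta$ to $U$. The all-true assignment is therefore optimal, and $m=1+\gamma+2\eta=1+4/k+7\gamma$.

If $r=pN$ variables are false, then $D\ge\gamma p$ and $D=\gamma p+p(1-p)^{k-1}+O(1/N)$. Hence, for small $\epsilon$ and large $N$, all admissible assignments lie in the ball $B=\{p\le\epsilon m\}$.

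Let $\rho_+(r)/U$ be the probability of flipping a given true variable, and $\rho_-(r)/U$ that of flipping a given false variable. Both are positive, and

$$N\rho_+(r)\ge\eta+\frac{\eta p}2-O(1/N),\qquad N\rho_-(r+1)\le\frac1k+\gamma+\frac{\eta(1+p)}2+O(1/N).$$

The main terms differ by $\gamma/2$, so $\rho_+(r)\ge\rho_-(r+1)$ for large $N$. The walk is reversible with respect to

$$\pi(x)=U(x)\prod_{l<r(x)}\frac{\rho_+(l)}{\rho_-(l+1)},$$

and the product is nondecreasing in $r(x)$. Thus, for $x\in B$ and $y\notin B$, the $j$-step transition probabilities satisfy

$$P^j(y,x)=\frac{\pi(x)}{\pi(y)}P^j(x,y)\le\frac{U(x)}{U(y)}P^j(x,y).$$

Summing over $y$ gives $\Pr[X_0\notin B,\ X_j=x]=O(2^{-N})$. So the trial succeeds with probability $O(T\,|B|\,2^{-N})$, and $\operatorname{sav}(\epsilon)\le h(\epsilon m)$. □

**Remark 7** *On $R$-balanced formulas in 2-CNF, for fixed $R\ge1$, the savings is $(3+o(1))h(\epsilon)$.* Theorem 6 gives the upper bound. For the lower bound, let $J$ contain all variables, and let $b_l$ count the clauses of length $l$ that are critical at $S$. By Lemma 4 we may assume that $b_1+b_2/2\le u+\gamma K$. Then $a_J\le b_1+b_2-u\le b_2/2+\gamma K$.

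The complement of $S$ falsifies at least $u$ clauses, and all their literals are true under $S$. Hence $m\ge b_2+u\ge3b_2/2-\gamma K$. So $a_J\le(1/3+O(\gamma))m$, and Lemma 2 applies with $p=(3-O(\gamma))\epsilon$.

### 3.2 Variables of large degree

Equal clause lengths alone do not give the exponent $2/3$ either.

**Theorem 8** *Fix $k\ge2$. As $\epsilon\to0$, the savings of Algorithm 1 on formulas in E$k$-CNF is $\Theta(\epsilon\ln(1/\epsilon))$.*

**PROOF.** Remark 3 gives the lower bound. For the upper bound, put $W=2^{14}$ and use variables $x_1,\dots,x_n,y$ with values in $\{0,1\}$. For each $i$, take one copy of $x_i\vee\bar y$ and $W$ copies of $\bar x_i\vee y$. Add $(W+1)n$ copies of $y$ and $Wn$ copies of $\bar y$.

Using new variables $z_1,\dots,z_{k-1}$, replace each clause of length $l$ by its $2^{k-l}$ extensions by literals of $z_1,\dots,z_{k-l}$. This preserves $U$ and the values of $\operatorname{br}$ and $\operatorname{mk}$ at the old variables. At each new variable $\operatorname{br}=\operatorname{mk}$. We have $N=n+k$ and $K=O(n)$.

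Let $r$ be the number of false $x_i$. Then $U=Wn+r$ if $y=1$, and $U=(W+1)n+W(n-r)$ if $y=0$. So $\max U\le3U(S)$, and admissible assignments have $r\le r_0:=\epsilon K$. For small $\epsilon$ we have $r_0\le n/40$.

Apply Lemma 5 with

$$\Phi=(5/2)^y\cdot2^{11\max(0,\,r-r_0)}.$$

If $r>n/8$ and $n$ is large, then $\Phi\ge2^N\ge f_j$. For $r\le n/8$ we check (4). The new variables contribute equally to both sides, so we omit them and divide by $\Phi$.

- If $y=1$, the left side is at most $2^{11}n+\frac25(2W+1)n$. The right side is at least $Wn$.
- If $y=0$, the left side is at most $Wr+\frac52(Wn+r)\le(\frac{21}8W+1)n$. The right side is $2W(n-r)+(W+1)n\ge(\frac{22}8W+1)n$.

So (4) holds in both cases. Each admissible assignment therefore has probability $O(2^{-N})$ at each time, and there are at most $2^ke^{h(O(\epsilon))n}$ of them. □

### 3.3 A better walk

The hard formulas above use clauses that cancel in $U$ but still change how often a variable is flipped. Giving the variable a random value just before each attempted flip removes this effect. The resulting step is a linearized heat-bath (Glauber) update that reads at most one clause.

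**Algorithm 2** (walk with resets)

**Input:** A formula $F$ in $k$-CNF.

**Output:** All assignments visited.

**Method:**

1. Put $d=2kK/N$. Let $J$ be the set of variables $i$ whose degree $d_i$ is at most $d$.
2. Choose an assignment uniformly.
3. For each $i\in J$, in a uniformly random order:
   - (a) Give $i$ a fresh uniformly random value.
   - (b) With probability $d_i/(8kd)$, choose uniformly a clause containing $i$, and flip $i$ if this clause is unsatisfied.

**Theorem 9** *For every $k\ge1$ and $0<\epsilon\le1/e$, the savings of Algorithm 2 on formulas in $k$-CNF is at least $\sqrt{\epsilon\ln(1/\epsilon)}/(64k^2)$.*

**PROOF.** We have $|J|\ge N/2$. Write $z_-=\max(0,-z)$. First we show that every $x$ satisfies

$$\sum_{i\in J}\big(\Delta_i(x)_-\big)^2\le2kd\,D(x).\tag{15}$$

This is an analogue of the usual gradient bound for smooth nonnegative functions. Apply (1) with $p_i=\Delta_i(x)_-/(kd)\le1$ for $i\in J$, and $p_i=0$ otherwise. The last sum in (1) is at most $\frac{kd}2\sum_ip_i^2$, and the left side of (1) is at least $-D(x)$. This gives (15).

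For $s\in[0,1]$ put $\varphi(s)=\mathbb E\,D(S_{J,s/2})$. This is a nonnegative polynomial of degree at most $k$ with $\varphi(0)=0$. Let $a$ be the maximum of the polynomial $\varphi(s)/s$ on $[0,1]$. By the Markov brothers' inequality, the derivative of $\varphi(s)/s$ is at most $k^2a$ in absolute value there. So there is $r\in[1/(2k^2),1]$ with $\varphi(r)\ge ar/2$.

Let $g_i(x)$ be the value of $U$ when variable $i$ disagrees with $S$, minus its value when $i$ agrees with $S$, the other variables being as in $x$. Thus $g_i$ does not depend on $x_i$, and $|g_i|\le d$ for $i\in J$. Put $H=8kd$. Step 3(b) flips $i$ with probability $\operatorname{mk}_i/H$. So steps 3(a) and 3(b) together give $i$ its value in $S$ with probability

$$\tfrac12\big(1+g_i(x)/H\big).$$

Generate the random order as follows. Give the variables of $J$ independent uniform labels $t_i\in[0,1]$. First process those with $t_i\le r$ in decreasing order of label, and then the rest in random order. By symmetry the order is uniform.

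Let $Y^s$ take the initial values at the variables of $J$ with label below $s$, and agree with $S$ elsewhere. It is distributed as $S_{J,s/2}$. The walk visits $S$ if every variable with $t_i\le r$ receives its value in $S$ and all other variables have that value initially. Therefore

$$2^N\Pr[S\text{ is visited}]\ge\mathbb E\prod_{i\in J:\ t_i\le r}\big(1+g_i(Y^{t_i})/H\big).$$

We apply Jensen's inequality, as is done with the random order in [14] and with Jarzynski's equality [9]. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\ln\big(2^N\Pr[S\text{ is visited}]\big)\ge\int_0^r\sum_{i\in J}\mathbb E\Big[\frac{g_i(Y^s)}H-\frac{g_i(Y^s)^2}{H^2}\Big]ds.\tag{16}$$

Differentiating the product distribution gives $\sum_{i\in J}\mathbb E\,g_i(Y^s)=2\varphi'(s)$. Next, fix all variables except $i$. One of the two values of $i$ has $\Delta_i=-|g_i|$, and each value has probability at least $s/2$ in $Y^s$. So (15) gives

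$$\sum_{i\in J}\mathbb E\,g_i(Y^s)^2\le\frac2s\cdot2kd\,\varphi(s)\le4kda=\frac{Ha}2.$$

The right side of (16) is thus at least

$$\frac{2\varphi(r)}H-\frac{ar}{2H}\ge\frac{ar}{2H}\ge\frac{aN}{64k^4K}.$$

If $a\ge k^2\sqrt{\epsilon L}\,K$, this proves the theorem. Otherwise take $p=\sqrt{\epsilon/L}/(8k^2)$. Then

$$\mathbb E\,D(S_{J,p})=\varphi(2p)\le2pa\le\epsilon K/4\le\epsilon m/2.$$

By Lemma 2, the initial guess has savings at least $\frac12h(p)\ge\frac14pL=\sqrt{\epsilon L}/(32k^2)$. □

### 3.4 Optimality

A *sampling trial* is given the variable sets of all clauses, but not the signs of the literals. It makes adaptive queries. A query names a set $Q$ of possible clauses. The answer is a uniformly random clause of the multiset $F$ that lies in $Q$, or a report that there is none. The trial may use unlimited time and memory.

Algorithm 1 is a sampling trial with $T$ queries, where $Q$ consists of the clauses falsified by the current assignment. Algorithm 2 is one with at most $N$ queries.

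**Theorem 10** *Fix $\tau>0$ and $k\ge1$. As $\epsilon\to0$, every sampling trial with at most $\tau N$ queries has savings $O(\sqrt{\epsilon\ln(1/\epsilon)})$ on formulas in $k$-CNF. The implied constant depends only on $\tau$.*

**PROOF.** Put $q=\lceil(\epsilon L)^{-1/2}\rceil$. For an assignment $z$, let $F_z$ contain $q+1$ copies of each unit clause true under $z$, and $q$ copies of each unit clause false under $z$. The variable sets do not depend on $z$. The admissible assignments form the ball of radius $\epsilon(q+1)N$ around $z$.

Compare $F_z$ with a reference oracle that answers with a uniformly random unit clause in $Q$. Each answer is at most $1+1/q$ times as likely under $F_z$ as under the reference oracle. So each output list is at most $e^{\tau N/q}$ times as likely.

A fixed list succeeds for at most $e^{h(\epsilon(q+1))N+o(N)}$ choices of $z$. Averaging over $z$, some $F_z$ has success probability at most

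$$2^{-N}\exp\big((\tau/q+h(\epsilon(q+1)))N+o(N)\big).$$

Both $\tau/q$ and $h(\epsilon(q+1))$ are $O(\sqrt{\epsilon L})$. □

## 4 Conclusion

For fixed $k\ge2$ and small $\epsilon$, Hirsch's walk multiplies the worst-case savings of guessing by $1+\Theta(1/k)$. On balanced formulas in E$k$-CNF it raises the savings from order $\epsilon L$ to order $(\epsilon L)^{2/3}$. No subexponential walk length changes these bounds. The walk with resets reaches order $(\epsilon L)^{1/2}$ on all formulas in $k$-CNF, and no trial that samples $O(N)$ clauses does better.

### 4.1 Further work

None of the guarantees depends on $K$. They therefore hold for weighted formulas, with clauses sampled in proportion to weight and degrees counted by weight. We have not optimized the constants, and the bound of Theorem 9 exceeds that of Remark 3 only for very small $\epsilon$.

### 4.2 Open Questions

1. Does the ratio $\operatorname{sav}(\epsilon)/h(\epsilon)$ in Theorem 6 have a limit, and what is it? Remark 7 answers this only for balanced formulas in 2-CNF.
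2. Can a polynomial-time trial that reads the whole formula achieve savings $\epsilon^c$ with $c<1/2$ for every fixed $k$? Theorem 10 does not restrict such a trial.
3. The savings of guessing does not depend on $k$. Can the dependence on $k$ be removed from Theorem 9 by a different walk?
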